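\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formal}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Universal Evolutionary Algorithms for\\ Discovery and Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evolutionary search is only as good as its choice of parents, and the right parents may have unremarkable rewards. We determine the cost of not knowing them. We give a parameter-free algorithm, Likeliest-Parent Evolution (LPE), which keeps a child only if its true parent is also its most likely parent in the archive. For every mutation operator, LPE's archive can be coupled to contain the run of any selection strategy, even one that knows the model and the reward. If such a strategy needs $T$ samples for a discovery, then in expectation LPE needs at most $CT$ reward evaluations and $CT^2$ samples, where $\ln C$ is the maximal leakage from parent to child. More generally, a bound on the operator's growth function determines the minimax cost of discovery, up to constant factors in $T$, and LPE attains this cost. Proposal-agnostic distribution matching is possible with a finite budget if and only if this bound is sublinear. Both results rely on scoring children under parents that did not produce them. For algorithms that use only local scores, such as Metropolis-Hastings and Distribution Matching Evolution, the minimax cost of discovery is $\exp(\Theta(\sqrt{CT}\ln(T/C)))$, and no finite budget suffices for distribution matching.
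\end{abstract}

\section{Introduction}
Which discoveries can be extracted from a generative model whose weights are fixed? Evolutionary systems such as AlphaEvolve \citep{novikov} feed a model its own outputs, so the answer depends on which outputs are fed back. An oracle that always chose the right parent might reach a discovery in a few steps, even if undirected sampling would almost never find it. A real algorithm has to guess, and it usually guesses using the reward. This fails when the stepping stones to a discovery score no better than dead ends.

\citet{gideoni} propose using the model's probabilities as well. Their Distribution Matching Evolution (DME) selects a child $y$ of a parent $x$ with weight $R(y)^\beta/p(y|x)$. The aim is an algorithm that finds rare events and samples from $\pi\propto R^\beta$ whichever model proposes the children, a property they call proposal-agnosticism. Their analysis concerns a single step with a large batch. It leaves open whether these aims can be met when the target is many mutations away.

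Existing guarantees for many steps assume that the search is already well guided. The optimal selection rule of \citet{caterpillar} needs estimates of each candidate's remaining time to the target. The sampler of \citet{smcevolve} is analyzed for mutation kernels that preserve and explore the intermediate targets. How closely an algorithm with a fixed budget can approach the best possible search strategy is the question that motivates \citet{brandenberger}.

We answer this question for search by mutation, with no assumption on the reward and no symmetry or mixing assumption on the model. The answer depends on one property of the model: how well a parent can be identified from its child. There are four main results.
\begin{enumerate}
\item One simple algorithm, LPE, simulates every selection strategy (Theorem~\ref{thm:universal}).
\item For every growth profile, LPE attains the minimax cost of discovery (Theorem~\ref{thm:discovery}). Knowing the entire model would not improve the worst case.
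\item Proposal-agnostic distribution matching is possible exactly for sublinear profiles, and we determine its cost up to a polynomial and a constant rescaling of the accuracy (Theorem~\ref{thm:matching}).
\item The probabilities used by DME and Metropolis-Hastings are insufficient. With only these, discovery has a stretched-exponential cost, and distribution matching is impossible (Theorem~\ref{thm:local}).
\end{enumerate}

\section{Preliminaries}
We first describe what an algorithm may do and what it is compared against. We then define the quantity that governs the comparison.

\subsection{Search with a Mutation Operator}
Let $p(y|x)$ be a Markov kernel on a countable set of strings, let $x_0$ be an initial string, and let $R\geq0$ be a reward. An algorithm \emph{holds} $x_0$ and every string it has generated. Besides arbitrary randomized computation, it has three operations on held strings. It can \emph{mutate} $x$ to obtain a fresh sample from $p(\cdot|x)$, \emph{evaluate} $y$ to obtain $R(y)$, and \emph{score} a pair to obtain $p(y|x)$. For a language model, a score is one forward pass.

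We count mutations and evaluations, and a \emph{budget} is a deterministic cap on their number. Our lower bounds do not charge for scores. Our algorithms use one score per archive member for each mutation.

A \emph{strategy} is an algorithm that knows $p$ and $R$. Formally, it chooses a parent $U_k\in\{x_0,Y_1,\dots,Y_{k-1}\}$ from its history and an independent random seed, and receives $Y_k\sim p(\cdot|U_k)$. These are the rewinding algorithms of \citet{caterpillar}. They include best-of-$N$, hill climbing, DME and tree search, with any tuning. We consider two tasks.

\paragraph{Discovery.} Let $G\not\ni x_0$ be the set of strings whose reward exceeds a threshold. An algorithm \emph{discovers} $G$ when it evaluates a member of $G$. We call $G$ \emph{$T$-reachable} if some strategy generates a member of $G$ after at most $T$ mutations in expectation.

\paragraph{Distribution matching.} The algorithm must output a held string whose law is close to $\pi\propto R^\beta$. Its \emph{error} is the total variation distance to $\pi$. We call a distribution \emph{$T$-sampleable} if it is the output law of a strategy that makes $T$ mutations.

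\subsection{Measuring Inheritance}
For a finite set of parents $A$, define its \emph{envelope} $m_A$, and define the kernel's \emph{growth function} $g$, by
\begin{equation}
m_A(y)\coloneqq\max_{x\in A}p(y|x),\qquad g(k)\coloneqq\sup_{1\leq|A|\leq k}\ \sum_y m_A(y).
\end{equation}
If a parent is drawn uniformly from $A$, the best guess of it from its child is correct with probability $\sum_y m_A(y)/|A|$. Thus $g(k)$ is the effective number of distinguishable parents among $k$. Its limit, $\sum_y\sup_x p(y|x)$, is the \emph{Shtarkov sum} \citep{shtarkov}, whose logarithm is the maximal leakage \citep{issa}. A small Shtarkov sum does not limit the size of the space or the entropy of the children.

A \emph{profile} is a concave nondecreasing function $\Gamma$ on $[0,\infty)$ with $\Gamma(u)=u$ for $u\leq2$. A kernel \emph{has profile $\Gamma$} if $g(k)\leq\Gamma(k)$ for all $k$. Every kernel has the profile $\Gamma(u)=u$. The costs of the two tasks will be given by the functions $a(t)$ and $b(s)$, defined for $t\geq0$ and $s\geq1$ by
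\begin{equation}
\int_1^{a(t)}\frac{du}{\Gamma(u)}=t,\qquad b(s)\coloneqq\sup\{u>0:\ u\leq s\,\Gamma(u)\}.
\end{equation}
Note that $b$ is finite everywhere exactly when $\Gamma(u)/u\to0$.

\section{Evolutionary Algorithms as Parts of One Poisson Process}
\label{sec:poisson}
A standard way to sample from $p(\cdot|x)$ is to let uniformly scattered points $(y,u)$ arrive over time and to take the first one with $u\leq p(y|x)$. The region under this graph has area one, so the wait has mean one. A strategy can be run by repeating this, moving to a different graph whenever it changes its parent.

Now let all strategies read the same points. A strategy whose parent lies in $A$ can only take a point under the envelope $m_A$. Hence an archive that collects every point under its own envelope never misses a child of any strategy. Different strategies share points wherever their graphs overlap, so the archive grows at rate at most $g(|A|)$, which can be far below $|A|$.

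It remains to generate the points under the envelope using only the model. Assign each string $y$ to the parent in $A$ that is most likely to produce it. Let every parent generate children at rate one, and keep only the children assigned to it. Then $y$ is kept at rate exactly $m_A(y)$.

\section{Likeliest-Parent Evolution}
The construction above is Algorithm~\ref{alg:lpe}. Its clock is only bookkeeping, and it can be stopped at any moment. It is not told $\Gamma$ or $T$, and it uses the reward only to choose what to return. All proofs are in Appendix~\ref{app:proofs}.

\begin{algorithm}[ht]
\caption{Likeliest-Parent Evolution (LPE)}
\label{alg:lpe}
\KwInput{An initial string $x_0$, a generative model $p(y|x)$}
Set $A\leftarrow\{x_0\}$ and $t\leftarrow0$

\While{not stopped}{
Advance $t$ by an exponential random variable of rate $|A|$

Choose $x$ uniformly from $A$ and sample $y\sim p(\cdot|x)$

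Say that $y$ \emph{passes} if $x$ is the first member of $A$, in order of insertion, that maximizes $p(y|\cdot)$

If $y$ passes and $y\notin A$, add $y$ to $A$ and evaluate $R(y)$
}
Return the best evaluated string
\end{algorithm}

\begin{theorem}[Universality, informal]
\label{thm:universal}
For every kernel, LPE can be coupled with any strategy so that its archive at time $t$ contains the strategy's first $\mathrm{Poisson}(t)$ children. If the kernel has profile $\Gamma$, the archive has expected size at most $a(t)$.
\end{theorem}

\subsection{The Cost of Discovery}
For a finite Shtarkov sum the guarantee has no hidden constants.

\begin{corollary}[Competitive ratio]
\label{cor:ratio}
If the Shtarkov sum is at most $C$ and $G$ is $T$-reachable, then LPE discovers $G$ after at most $CT$ evaluations and $CT^2$ mutations in expectation. For integer $C\geq2$, no algorithm guarantees $C'T$ expected evaluations on all such problems with a constant $C'<C$.
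\end{corollary}

The same algorithm is optimal for every profile, in both resources at once.

\begin{theorem}[Minimax cost of discovery]
\label{thm:discovery}
Let $\Gamma$ be a profile and let $T\geq128$.
\begin{enumerate}
\item[(i)] For every kernel with profile $\Gamma$ and every $T$-reachable $G$, with probability at least $1/2$ LPE discovers $G$ within $8a(4T)$ evaluations and $32\,Ta(4T)$ mutations.
\item[(ii)] There is a kernel with profile $\Gamma$ on which any algorithm that discovers each $T$-reachable $G$ with probability at least $1/2$ needs budgets of at least $\frac14a(T/128)$ evaluations and $\frac18Ta(T/128)$ mutations. This holds even if the algorithm knows the kernel.
\end{enumerate}
\end{theorem}

\subsection{The Cost of Distribution Matching}
To match a distribution, an algorithm must also correct for how often each string is proposed. Algorithm~\ref{alg:match} does this in two phases. The first builds an archive without looking at the reward, so it can be reused for other rewards and other values of $\beta$. The second uses the archive's envelope as a proposal. Its weights resemble DME's, with $p(y|x)$ replaced by $m_A(y)$ and with resampling replaced by an exponential race.

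\begin{algorithm}[ht]
\caption{Distribution Matching with LPE}
\label{alg:match}
\KwInput{$x_0$, $p(y|x)$, an unnormalized target $R^\beta$, a number of islands $k$, times $T$ and $H$}
Run $k$ independent copies of LPE until time $2T$, skipping all evaluations

Let $A$ be the union of their archives, in any fixed order

Restart the clock and run LPE's loop on $A$ until time $H$, without changing $A$

For each $y\neq x_0$ that passed in this last run, first at time $t_y$, set $E_y\leftarrow m_A(y)\,t_y$

Draw $E_{x_0}$ from the exponential distribution with mean one

Among these strings and $x_0$, return a maximizer of $R(y)^\beta/E_y$
\end{algorithm}

\begin{theorem}[Minimax cost of distribution matching]
\label{thm:matching}
Let $\Gamma$ be a profile, let $T\geq2$ be an integer, and let $0<\eps<1$.
\begin{enumerate}
\item[(i)] Suppose $b\coloneqq b(4T/\eps)$ is finite, and take $k=\lfloor b\rfloor$ and $H=T\ln(2/\eps)$. For every kernel with profile $\Gamma$ and every $\pi$ within total variation distance $\eta$ of a $T$-sampleable distribution, Algorithm~\ref{alg:match} has error at most $\eta+\eps$. It makes at most $b^3$ mutations in expectation. For $\Gamma(u)=\min(u,C)$, it makes $O(C^2T^3\eps^{-1}\ln(2/\eps))$ mutations and at most $1+CT\ln(2/\eps)$ evaluations in expectation.
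\item[(ii)] Let $\eps\leq1/300$. An algorithm with error at most $\eps$ for all kernels with profile $\Gamma$ and all $T$-sampleable targets needs a budget of at least $\frac1{16}\,b(T/(600\eps))$ mutations.
\end{enumerate}
Consequently, a finite budget suffices for all $T$ and $\eps$ if and only if $\Gamma(u)/u\to0$.
\end{theorem}

Table~\ref{tab:rates} evaluates these bounds in four cases. Its last two rows show that matching a distribution can be much harder than making a discovery.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Sufficient condition & $\Gamma(u)$, large $u$ & Discovery & Matching\\
\midrule
$y$ depends on $x$ via a $C$-valued latent variable & $C$ & $\Theta(CT^2)$ & $(CT/\eps)^{\Theta(1)}$\\
$\chi^2(p(\cdot|x)\|\nu)\leq D-1$ for all $x$ & $\sqrt{Du}$ & $\Theta(DT^3)$ & $(DT/\eps)^{\Theta(1)}$\\
$\mathrm{KL}(p(\cdot|x)\|\nu)\leq J-1$ for all $x$ & $Ju/\ln u$ & $e^{\Theta(\sqrt{JT})}$ & $e^{\Theta(JT/\eps)}$\\
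None & $u$ & $e^{\Theta(T)}$ & impossible\\
\bottomrule
\end{tabular}
\caption{Minimax number of mutations over all kernels with the given profile, for $C,D,J\geq2$, small $\eps$ and large $T$. The algorithms need not know the latent variable or the reference distribution $\nu$.}
\label{tab:rates}
\end{table}

\subsection{Why Children Must Be Scored Under Other Parents}
DME treats a child as novel if it is unlikely under its own parent. LPE asks whether any other parent would have produced it more readily. The next theorem shows that this difference is essential.

Call an algorithm \emph{local} if it scores $p(y|x)$ only when $x$ generated $y$, when $y$ generated $x$, or when the same parent generated both. This includes DME, Metropolis-Hastings, multiple-try Metropolis and all algorithms that use no scores. A local algorithm may have an unlimited population and memory.

\begin{theorem}[Local algorithms]
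\label{thm:local}
Consider all kernels with Shtarkov sum at most $C$, where $C\geq4$.
\begin{enumerate}
\item[(i)] Let $T\geq4C$. The smallest mutation budget $n$ with which a local algorithm discovers each $T$-reachable set with probability at least $1/2$ satisfies
\[
\tfrac12\,(T/C)^{\sqrt{CT}/64}\ \leq\ n\ \leq\ 2\,(T/C)^{5\sqrt{CT}}.
\]
The upper bound is attained by independent chains of mutations with no selection.
\item[(ii)] No local algorithm with a finite mutation budget has error at most $1/10$ on all $2$-sampleable targets.
\end{enumerate}
\end{theorem}

Part (ii) is consistent with the expansion of \citet{gideoni}, which fixes the kernel and lets the batch size grow. It says that no batch size and number of steps work for all kernels in this class. By Theorem~\ref{thm:matching}, Algorithm~\ref{alg:match} solves the same problems with a budget depending only on $C$.

\section{LPE for Language Models}
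Exact scores are not always available. For discovery, it is enough to have suitable unbiased estimates of them.

\subsection{Reasoning Traces}
A reasoning model first generates a trace $z$, so that $p(y|x)=\E_z[p(y|z,x)]$ and only $p(y|z,x)$ can be computed. \citet{gideoni} approximate this expectation by a single trace. In LPE the same substitution preserves the coupling exactly. At each step, draw a fresh independent trace $z_x$ for every $x\in A$. Generate the child using the chosen parent's trace, and run the test with the scores $p(y|z_x,x)$.

\begin{proposition}[Random scores]
\label{prop:random}
For this variant, Theorem~\ref{thm:universal} and the upper bounds of Corollary~\ref{cor:ratio} and Theorem~\ref{thm:discovery} hold when profiles and the Shtarkov sum are defined using
\[
\tilde g(k)\coloneqq\sup_{1\leq|A|\leq k}\ \sum_y\E\Big[\max_{x\in A}p(y|z_x,x)\Big]
\]
in place of $g$. Each mutation now requires $|A|$ traces.
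\end{proposition}

\subsection{Models Without Log-Probabilities}
\citet{gideoni} also ask about models that return no probabilities. If the model can only be asked to mutate held strings, Theorem~\ref{thm:local} applies. The situation changes if the model will continue a response from a supplied prefix. The role of $z$ can then be played by a table of sampled next tokens.

\begin{corollary}[Prefix continuation]
\label{cor:prefix}
Suppose responses consist of $L$ tokens from a vocabulary of size $V$, and the next token after any prefix can be sampled. Let the Shtarkov sum be at most $C$, where $C\geq2$. Given $T$, an algorithm using no scores discovers any $T$-reachable set with probability at least $1/2$, using $O(CT)$ evaluations and $O(C^2T^5L^2V)$ sampled tokens.
\end{corollary}

\section{Related Work}
The closest model is that of Markov chains with rewinding \citep{rewinding}. In it, \citet{caterpillar} characterize the strategy with the smallest expected hitting time. They implement it using exact or independently perturbed values of the remaining hitting time, and prove an exponential lower bound when the perturbations are adversarial. LPE competes with this strategy without any such values. The exponential worst case is the last row of Table~\ref{tab:rates}, and Theorem~\ref{thm:discovery} gives the cost for every other profile. \citet{brandenberger} study a model with recombination, and prove separations and memory lower bounds for specific operators. Their algorithms do not query the operators' probabilities.

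In reinforcement learning the Shtarkov sum is known as pushforward coverability. Exploration guarantees under coverability typically rely on a realizable function class \citep{amortila,mhammedi}, and policy learning from a simulator can remain exponentially hard \citep{krishnamurthy}. The instance for Theorem~\ref{thm:local}(i) is a combination lock of the kind used in that literature, and a version with visible states appears in \citet{caterpillar}. Our additions are its calibration to $C$, the treatment of local scores, and the matching upper bound for all kernels. Transition densities have also been used to share samples between states in dynamic programming \citep{rust,broadie}. Those methods start from a prescribed sampling scheme, whereas here a distribution that covers the target has to be found.

Several of our tools are established. For a fixed archive, the test in LPE is the maximum heuristic of multiple importance sampling \citep{veach}, a weighted form of the union sampler of \citet{karp}. Representing many distributions by one Poisson process, and sampling by an exponential race, are developed by \citet{maddison} and \citet{li}. \citet{shin} give sharp guarantees for a related race with one fixed proposal. Proposition~\ref{prop:random} borrows the pseudo-marginal idea of \citet{andrieu}. To our knowledge, feeding the accepted samples back into the envelope to simulate all strategies is new, as are the resulting minimax characterizations.

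Finally, LPE is a relative of novelty search \citep{lehman} and MAP-Elites \citep{mouret}. These methods judge novelty by a chosen behavior descriptor. In LPE, the likelihoods of the mutation operator take the descriptor's place.

\section{Discussion}
The worst-case cost of not knowing which parents to select is set by how much a child reveals about its parent. A model that copies incidental details, such as variable names, may have $g(k)\approx k$ at every practical $k$. For such a profile our lower bounds rule out efficient general guarantees. This suggests designing mutation operators that inherit less, for example by regenerating a program from a short summary. Doing so may increase $T$, and Theorem~\ref{thm:discovery} quantifies the trade-off. The relevant quantity is easy to monitor, since a child passes LPE's test with probability $\sum_y m_A(y)/|A|$. We have not run experiments and make no claim about its value for current models.

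Our optimality results are worst-case statements, and the hard discovery problems have uninformative rewards. When the reward is a good guide, DME or hill climbing can be much faster than LPE. Alternating between LPE and such a method retains both discovery guarantees at the price of twice as many mutations.

Two quantitative questions remain. Theorem~\ref{thm:matching} determines the cost of distribution matching only up to a polynomial. We also do not know how many scores, or how large an archive, an algorithm needs in order to attain the rates in Theorem~\ref{thm:discovery}.

\newpage
\appendix
\section{Proofs}
\label{app:proofs}
Write $F(v)\coloneqq\int_1^v du/\Gamma(u)$, so that $a=F^{-1}$. By concavity, $\Gamma(u)/u$ is nonincreasing. We will also use
\begin{equation}
\label{eq:facts}
F(v)\geq\frac{v}{2\Gamma(v)}\quad(v\geq2),\qquad b(s)\geq2s\quad(s\geq1),\qquad 2\leq a(t)\leq b(2t)\quad(t\geq1).
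\end{equation}
The first holds because $F(v)\geq(v-1)/\Gamma(v)$, and the second because $\Gamma(2s)\geq2$. For the third, $F(2)=\ln2<1$ gives $a(t)\geq2$, and the first inequality at $v=a(t)$ gives $a(t)\leq2t\,\Gamma(a(t))$.

A strategy that stops is extended by mutating $x_0$ forever. In the lower bounds for discovery, the reward is the indicator function of $G$.

\subsection{Universality}
\begin{formal}[Universality]
Let $A_t$ be LPE's archive at time $t$, started from any finite set containing $x_0$. Any strategy can be coupled with $(A_t)$ and with a unit-rate Poisson process $(N_t)$, independent of the strategy's run, so that almost surely
\[
\{x_0,Y_1,\dots,Y_{N_t}\}\subseteq A_t\qquad\text{for all }t\geq0.
\]
If $A_0=\{x_0\}$ and the kernel has profile $\Gamma$, then $\E|A_t|\leq a(t)$, and LPE makes at most $t\,a(t)$ mutations in expectation by time $t$.
\end{formal}

\begin{proof}
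In LPE each member of $A$ is mutated at rate one. A string $y$ passes only when it is generated by one particular member, which maximizes $p(y|\cdot)$. Hence $(A_t)$ is the Markov chain that jumps from $A$ to $A\cup\{y\}$ at rate $m_A(y)$ for $y\notin A$. Its total rate is at most $|A|$, so it is dominated by a Yule process. In particular it does not explode, and $\E|A_t|<\infty$.

Take a Poisson process of points $(y,u,t)$, where $y$ is a string, $u\in(0,1]$ and $t>0$. Its intensity is counting measure in $y$ and Lebesgue measure in $u$ and $t$. Let
\[
\mathcal V(A)\coloneqq\{(y,u):u\leq m_A(y)\}.
\]
Construct an archive by adding $y$ whenever a point $(y,u,t)$ has $(y,u)\in\mathcal V(A_{t-})$. This process has the jump rates above, so it has the law of $(A_t)$. It does not depend on the strategy.

Run the strategy on the same points, with an independent seed. Put $\sigma_0=0$. At time $\sigma_{k-1}$ the strategy chooses $U_k$. Let $(Y_k,u_k,\sigma_k)$ be the first later point that lies over $\mathcal V(\{U_k\})$. This region has measure one. By the strong Markov property, given the past, $\sigma_k-\sigma_{k-1}$ is exponential with mean one, $Y_k$ has law $p(\cdot|U_k)$, and the two are independent. The strategy never sees the waiting times. Its run therefore has the correct law, and $N_t\coloneqq\max\{k:\sigma_k\leq t\}$ is a unit-rate Poisson process independent of it.

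Suppose that $x_0,Y_1,\dots,Y_{k-1}\in A_{\sigma_{k-1}}$. Then $U_k\in A_{\sigma_k-}$, so $(Y_k,u_k)\in\mathcal V(\{U_k\})\subseteq\mathcal V(A_{\sigma_k-})$. Thus $Y_k\in A_{\sigma_k}$, and the inclusion follows by induction.

Finally, let $f(t)=\E|A_t|$ with $f(0)=1$. Then $f(t)=1+\int_0^t\E\sum_{y\notin A_s}m_{A_s}(y)\,ds$. By Jensen's inequality, $f'(t)\leq\E\,\Gamma(|A_t|)\leq\Gamma(f(t))$ almost everywhere. Hence $F(f(t))\leq t$, that is, $f(t)\leq a(t)$. Mutations occur at rate $|A_s|$, so their expected number is $\int_0^tf(s)\,ds\leq t\,a(t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $\tau$ be the first time the archive meets $G$. Couple LPE with a strategy that reaches $G$ in at most $T$ expected mutations. Its waiting times have mean one and are independent of its run. Therefore
\begin{equation}
\label{eq:hit}
\E\tau\leq T\quad\text{from every initial archive containing }x_0.
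\end{equation}
Let $\kappa$ be the number of insertions up to and including time $\tau$. This is the number of evaluations. Insertions occur at rate at most $C$, so $\E\kappa\leq C\,\E\tau\leq CT$.

Let $t_0=0$ and let $t_1,t_2,\dots$ be the insertion times. The expected number of mutations is
\[
\E\int_0^\tau|A_t|\,dt=\sum_{i\geq0}\E\big[(\tau-t_i)\mathbf 1\{t_i<\tau\}\big]\leq T\sum_{i\geq0}\Pr(t_i<\tau)=T\,\E\kappa\leq CT^2.
\]
The first inequality is \eqref{eq:hit}, applied through the strong Markov property at $t_i$.

For the lower bound, let $s\geq2$ be an integer and $M=s^4$. The states are $h_1=x_0,h_2,\dots,h_C$ and the members of disjoint sets $S_1,\dots,S_C$ of size $M$. For $j\geq2$, a child of $h_j$ is uniform on $S_j$. A child of any other state is uniform on $\{h_2,\dots,h_C\}$ with probability $1/s$, and uniform on $S_1$ otherwise. The Shtarkov sum is $C$. Let $G$ be a uniform $s$-element subset of a uniformly chosen $S_j$. By first generating $h_j$ and then mutating it, we see that $G$ is $T$-reachable for $T=(C-1)s+s^3/(1-1/s)$.

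Until it succeeds, an algorithm behaves as it would with zero reward. Condition on that run, which is independent of $G$. If its first $n$ evaluations cover $n_j$ members of $S_j$, they all miss $G$ with probability $\frac1C\sum_j\phi(n_j)$. Here $\phi(i)=\binom{M-i}{s}/\binom Ms$ for $i\leq M-s$, and $\phi(i)=0$ otherwise. The sequence $\phi$ is convex and nonincreasing, so this probability is at least $\phi(\lceil n/C\rceil)$. Summing over $n$, the expected number of evaluations until discovery is at least
\[
C\sum_{i\geq1}\phi(i)=C\,\frac{M-s}{s+1}.
\]
The ratio of this to $T$ tends to $C$ as $s\to\infty$.
\end{proof}

\subsection{Discovery}
\begin{proof}[Proof of Theorem~\ref{thm:discovery}]
(i) Run LPE until time $4T$. By \eqref{eq:hit} and Markov's inequality, it misses $G$ with probability at most $1/4$. By Theorem~\ref{thm:universal}, it exceeds each of the two budgets with probability at most $1/8$.

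(ii) We build a tree whose branching follows the profile. Let $K$ be the largest power of two with $K\leq a(T/128)$. Then $K\geq2$, $K\geq a(T/128)/2$ and $F(K)\leq T/128$. Put $n_0=1$. Given $n_j<K$, let $n_{j+1}$ be the smallest power of two $n>n_j$ such that $n=K$ or $\Gamma(n)\geq2\Gamma(n_j)$. The sequence ends at $n_d=K$. By concavity and minimality,
\begin{equation}
\label{eq:double}
\Gamma(n_{j+1})\leq2\Gamma(n_{j+1}/2)\leq4\Gamma(n_j).
\end{equation}

Take a tree with root $x_0$ in which each node at depth $j<d$ has $n_{j+1}/n_j$ successors. It has $n_j$ nodes at depth $j$. Add a separate terminal state for each of the $K$ leaves, and one dead state $\bot$. Put $\delta_j=\Gamma(n_j)/(8n_j)$. A node at depth $j<d$ mutates to a uniformly chosen successor with probability $\delta_j$. A leaf mutates to its terminal with probability $2/T$. All remaining probability, from every state, goes to $\bot$. By \eqref{eq:facts}, $K/\Gamma(K)\leq2F(K)\leq T/64$, so $2/T\leq\delta_d$.

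\emph{The kernel has profile $\Gamma$.} Always $g(1)=1$, so consider at most $k$ parents, where $k\geq2$. The state $\bot$ contributes at most $1\leq\Gamma(k)/2$ to the mass of their envelope. A parent at depth $j$ contributes at most a further $\delta_j$, and terminals and $\bot$ contribute nothing further. Parents at depths with $n_j>k$ have $\delta_j\leq\Gamma(k)/(8k)$, so together they contribute at most $\Gamma(k)/8$. A depth with $n_j\leq k$ contributes at most $n_j\delta_j=\Gamma(n_j)/8$. The values $\Gamma(n_0),\dots,\Gamma(n_{d-1})$ at least double at each step, so these depths, including possibly depth $d$, contribute at most $3\Gamma(k)/8$. The total is at most $\Gamma(k)$.

\emph{Every terminal is $T$-reachable.} A strategy can mutate each node on the path to the terminal until the next node appears. By \eqref{eq:double}, the expected number of mutations at depth $j<d$ is
\[
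\frac{n_{j+1}}{n_j\delta_j}=\frac{8n_{j+1}}{\Gamma(n_j)}\leq64\int_{n_{j+1}/2}^{n_{j+1}}\frac{du}{\Gamma(u)}.
\]
These intervals do not overlap, so reaching the leaf takes at most $64F(K)\leq T/2$ expected mutations. Reaching its terminal takes another $T/2$.

\emph{No algorithm is faster than claimed.} Let $G$ consist of one uniformly chosen terminal, and let the budgets be $n_{\rm e}$ evaluations and $n_{\rm m}$ mutations. The algorithm succeeds only if its run with zero reward evaluates this terminal. That run is independent of $G$. It evaluates at most $n_{\rm e}$ terminals, and it generates at most $2n_{\rm m}/T$ terminals in expectation. The success probability is thus at most $\min(n_{\rm e},2n_{\rm m}/T)/K$. For this to be at least $1/2$, we need $n_{\rm e}\geq K/2$ and $n_{\rm m}\geq KT/4$.
\end{proof}

\subsection{Distribution Matching}
\begin{proof}[Proof of Theorem~\ref{thm:matching}(i)]
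We first bound the error by the target mass that the envelope fails to cover. We then show that this mass is small.

\emph{The race.} Condition on $A$ and continue the second phase forever. The passing times of different strings form independent Poisson processes with rates $m_A(y)$. Hence the variables $E_y$ are independent exponentials with mean one. For $y\neq x_0$ with $m_A(y)=0$, define $E_y$ as a further independent exponential.

Let $Y^*$ minimize $E_y/\pi(y)$ over the support of $\pi$, and let $\xi$ be the minimum. Then $Y^*\sim\pi$, and $\xi$ is exponential with mean one and independent of $Y^*$. The algorithm returns $Y^*$ unless $Y^*\neq x_0$ and $\xi\pi(Y^*)>Hm_A(Y^*)$. By convexity on $[0,1]$, we have $e^{-cv}\leq e^{-c}+(1-v)_+$ for all $c,v\geq0$. Taking $c=H/T$ and $v=Tm_A(y)/\pi(y)$, the error is at most
\begin{equation}
\label{eq:race}
\E\sum_{y\neq x_0,\ \pi(y)>0}\pi(y)\,e^{-Hm_A(y)/\pi(y)}\leq e^{-H/T}+\E\sum_{y\neq x_0}\big(\pi(y)-Tm_A(y)\big)_+.
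\end{equation}

\emph{Coverage.} Take a strategy with $T$ mutations whose output law $\pi'$ is within $\eta$ of $\pi$. Let $U$ be a uniformly chosen one of its parents $U_1,\dots,U_T$, in a run independent of $A$. An output other than $x_0$ must have been generated, so
\[
\pi'(y)\leq\sum_{i=1}^T\Pr(Y_i=y)=T\,\E\,p(y|U)\qquad(y\neq x_0).
\]
Since $\sum_y(\pi(y)-\pi'(y))_+\leq\eta$, Jensen's inequality bounds the last term of \eqref{eq:race} by
\begin{equation}
\label{eq:cover}
\eta+T\,\E\sum_y\big(p(y|U)-m_A(y)\big)_+.
\end{equation}

Let $U^0,\dots,U^n$ be independent copies of $U$, and let an empty maximum be zero. For each $y$, at most one of the terms $(p(y|U^i)-\max_{j\neq i}p(y|U^j))_+$ is nonzero. Their sum is therefore at most $\max_ip(y|U^i)$. Summing over $y$ and using exchangeability gives
\begin{equation}
\label{eq:loo}
\E\sum_y\Big(p(y|U^0)-\max_{1\leq j\leq n}p(y|U^j)\Big)_+\leq\frac{\Gamma(n+1)}{n+1}.
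\end{equation}

Couple each island with its own independent run of the strategy, using Theorem~\ref{thm:universal}. Call an island complete if its clock satisfies $N_{2T}\geq T$. The sum of $T$ waiting times has mean $T$, so this has probability at least $1/2$. Completeness is independent of the runs. Thus, given that $W$ islands are complete, $A$ contains $W$ independent copies of $U$. As $W$ is binomial with $k$ trials and success probability at least $1/2$, we have $\E[1/(W+1)]\leq2/(k+1)$. Combining \eqref{eq:race}, \eqref{eq:cover} and \eqref{eq:loo}, the error is at most
\[
\eta+e^{-H/T}+\frac{2T\,\Gamma(k+1)}{k+1}.
\]
The second term equals $\eps/2$. The third is less than $\eps/2$ because $k+1>b(4T/\eps)$.

\emph{Cost.} The islands make at most $2Tk\,a(2T)$ expected mutations. The second phase makes $H\,\E|A|\leq Hk\,a(2T)$. The total is at most $k\,a(2T)\,(2T+H)$. Since $2T+H\leq3T/\eps$, each of these three factors is at most $b$ by \eqref{eq:facts}.

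If $\Gamma(u)=\min(u,C)$, then $k\leq4CT/\eps$ and $a(2T)\leq1+2CT$, which gives the stated number of mutations. Only $x_0$ and the strings that pass in the second phase are evaluated, and there are at most $1+CH$ of these in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}(ii) and of its final claim]
The idea is that a string with two possible parents is proposed twice as often as a string with one, and an algorithm rarely sees the second parent.

Put $\delta=150\eps/T\leq1/4$. Let $M\geq1$ be any integer with $2M\leq b(T/(600\eps))=b(1/(4\delta))$. Then $\delta\leq\Gamma(2M)/(8M)$. The states are $x_0$, a set of $3M$ middle states, and a set of $2M$ terminals. Let $f$ be a map from middle states to terminals under which $M$ terminals have one preimage and $M$ have two. Call these terminals light and heavy, respectively.

The state $x_0$ mutates to a uniform middle state with probability $1/2$. A middle state $x$ mutates to $f(x)$ with probability $\delta$. All remaining probability goes to $x_0$. For $k\geq2$,
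\[
g(k)\leq\tfrac32+\delta\min(k,2M)\leq\tfrac34\Gamma(k)+\tfrac14\Gamma(k),
\]
so the kernel has profile $\Gamma$.

Let $\pi$ give mass $6\eps/M$ to each terminal and the remaining mass to $x_0$, and let $R^\beta=\pi$. This target does not depend on $f$. To see that it is $T$-sampleable, mutate $x_0$ once. If the result is a middle state, mutate that state $T-1$ times. At most one distinct terminal appears, and each terminal does so with probability at least
\[
\frac{1-(1-\delta)^{T-1}}{6M}\geq\frac{1-e^{-75\eps}}{6M}\geq\frac{6\eps}{M}.
\]
A strategy that knows $f$ can output this terminal with the appropriate probability, and output $x_0$ otherwise.

Now choose $f$ uniformly, and consider an algorithm with budget $n\leq M/4$. Draw in advance the first $n$ middle states that mutations of $x_0$ will return, and let $S$ be their set. These draws are independent of $f$. Every answer the algorithm receives, including every score, is determined by these draws, the restriction $f|_S$, and coins independent of $f$. Condition on all of these. The output is then fixed, and $f$ is uniform among the extensions of $f|_S$.

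Suppose the output is a terminal $y$, so that $y\in f(S)$. If $y$ has two preimages in $S$, it is heavy. Otherwise, consider an extension in which $y$ is light. At least $M-n\geq3M/4$ heavy terminals have no preimage in $S$. Redirecting either preimage of one of them to $y$ gives an extension in which $y$ is heavy. There are at least $3M/2$ ways to do this. Each resulting extension arises in at most $M$ ways, because the redirected state is the unique preimage of $y$ outside $S$, and its former image is now light. Hence $y$ is at least $3/2$ times as likely to be heavy as light. Averaging,
\[
\Pr(\text{output is heavy})\geq\tfrac32\Pr(\text{output is light}).
\]
Both classes have target mass $6\eps$. If the error were at most $\eps$ for every $f$, the left side would be at most $7\eps$ and the right side at least $7.5\eps$, a contradiction.

The budget therefore exceeds $M/4$. If $b(T/(600\eps))$ is finite, the largest admissible $M$ is at least a quarter of it, which proves (ii). If it is infinite, every $M$ is admissible and no finite budget suffices.

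Finally, if $\Gamma(u)/u\not\to0$, then $b(s)=\infty$ for large $s$, and (ii) applies for small $\eps$. If $\Gamma(u)/u\to0$, use (i) and return $x_0$ if the number of mutations is about to exceed $b^4$. By Markov's inequality this adds at most $1/b\leq\eps$ to the error. Since $\eps$ is arbitrary, every accuracy is attained with a finite budget.
\end{proof}

\subsection{Local Algorithms}
Both lower bounds use kernels whose local scores carry no information. Call a kernel on a finite set \emph{$M$-flat} if every state has a phase in $\mathbb Z/3\mathbb Z$, the state $x_0$ has phase $0$, and each $p(\cdot|x)$ is uniform on some $M$ states of the next phase. We present such a problem to the algorithm under a uniformly random relabeling of the states that fixes $x_0$. A lower bound on average over relabelings implies one for some fixed relabeling.

\begin{lemma}
\label{lem:flat}
Let the kernel be $M$-flat, and suppose that outside $G\cup\{x_0\}$ the reward depends only on the phase. For each local algorithm with budget $n<M$ there is an \emph{ideal run} of the following form. First a random rooted tree with at most $n$ edges and an output node are chosen. Then states are assigned by running $p$ down the tree from $x_0$, using independent randomness. The real and ideal runs can be coupled to agree up to and including the first generation of a member of $G$, or throughout if there is none, except with probability at most $n^2/M$.
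\end{lemma}

\begin{proof}
Run the algorithm against the following simulated answers. Each mutation returns a uniformly random unused label. The score of a child given its parent is $1/M$, and every other permitted score is $0$. The root has reward $R(x_0)$, and every other node has the reward of the phase given by its depth. The resulting family tree and output node do not depend on any states. Assigning states down the tree defines the ideal run.

In the real run, reveal the relabeling only as states appear. As long as the states seen so far are distinct and outside $G$, the real answers have exactly the form above. In particular, reverse scores and sibling scores vanish because of the phases. The two runs can therefore use the same states and labels until a state repeats or lies in $G$. The $i$th mutation repeats a state with probability at most $i/M$, and these probabilities sum to at most $n^2/M$.
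\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
Put $r=\sqrt{T/C}\geq2$, so that $Cr=T/r=\sqrt{CT}$.

\emph{Lower bound.} Let $q=\lfloor r\rfloor$ and $d=\lfloor(C-3)q\rfloor$, and let $M$ be a large multiple of $q$. Take disjoint sets $S_0=\{x_0\}$, $S_1,\dots,S_d$ of size $M/q$, and $Q_0,Q_1,Q_2$ of size $M$. The phase of each set is its index modulo $3$. Fix subsets $Q'_j\subset Q_j$ of size $M-M/q$, and read the indices of $Q$ and $Q'$ modulo $3$.

For $i<d$, a child of a state in $S_i$ is uniform on $S_{i+1}\cup Q'_{i+1}$. A child of any other state of phase $j$ is uniform on $Q_{j+1}$. This kernel is $M$-flat, and its Shtarkov sum is $3+d/q\leq C$. The set $G=S_d$ is $T$-reachable, since climbing the sets $S_i$ takes $dq\leq Cq^2\leq T$ expected mutations.

In the ideal run each node lies in $G$ with probability at most $q^{-d}$. By Lemma~\ref{lem:flat}, the algorithm succeeds with probability at most $nq^{-d}+n^2/M$. Letting $M\to\infty$ gives $n\geq q^d/2$. The claim follows from $q\geq\sqrt r=(T/C)^{1/4}$ and $d\geq Cq/8\geq\sqrt{CT}/16$.

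\emph{Upper bound.} The algorithm repeats the following attempt. Start at $x_0$, and as long as a fair coin shows heads, mutate the latest string and evaluate the child. An attempt makes one mutation in expectation. Let $h(x)$ be the probability that an attempt started at $x$ meets $G$. Then $h=1$ on $G$, $h(x_0)>0$ because $G$ is reachable, and
\begin{equation}
\label{eq:harmonic}
\sum_yp(y|x)h(y)=2h(x)\qquad(x\notin G).
\end{equation}

Define the level of $x$ as $\ell(x)=\lfloor\log_r(1/h(x))\rfloor\in\{0,1,\dots,\infty\}$. We bound $\ell(x_0)$ by showing that no strategy descends the levels quickly. Call a finite level \emph{wide} if the sum of $\sup_xp(y|x)$ over its strings $y$ exceeds $1/r$. There are at most $Cr$ wide levels.

Follow a strategy that reaches $G$ in at most $T$ expected mutations, and condition on its history before it has done so. Let $\lambda$ be the lowest level it holds, and let $\Delta$ be the decrease in $\lambda$ caused by the next mutation. The parent $x$ lies outside $G$ and has $h(x)\leq r^{-\lambda}$. A child at level at most $\lambda-j$ has $h>r^{-(\lambda-j+1)}$. By \eqref{eq:harmonic} and Markov's inequality, $\Pr(\Delta\geq j)\leq2r^{1-j}$ for $j\geq1$. Therefore
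\[
\E[\Delta\mathbf 1\{\Delta\geq2\}]=2\Pr(\Delta\geq2)+\sum_{j\geq3}\Pr(\Delta\geq j)\leq\frac4r+\frac{2}{r(r-1)}\leq\frac6r.
\]
If level $\lambda-1$ is not wide, then also $\Pr(\Delta=1)\leq1/r$. Unit decreases into wide levels happen at most $Cr$ times in the whole run, because $\lambda$ never increases. When $G$ is reached, $\lambda$ has fallen from $\ell(x_0)$ to $0$. Summing over the steps and taking expectations,
\[
\ell(x_0)\leq Cr+\frac{7T}{r}=8\sqrt{CT}.
\]

Thus $1/h(x_0)\leq r^{8\sqrt{CT}+1}\leq(T/C)^{5\sqrt{CT}}$. By Wald's identity, the algorithm discovers $G$ after at most $1/h(x_0)$ expected mutations. Markov's inequality gives the stated budget.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
Let $M$ be even. Phase $0$ consists of $M$ states, including $x_0$. Phase $1$ consists of two disjoint sets $S_1,S_2$, and phase $2$ of three disjoint sets $B_0,B_1,B_2$, all of size $M/2$. A child of a phase $0$ state is uniform on $S_1\cup S_2$. A child of a state in $S_i$ is uniform on $B_0\cup B_i$. A child of a phase $2$ state is uniform on phase $0$. This kernel is $M$-flat, with Shtarkov sum $7/2$.

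Let $\pi$ give mass $1/(2M)$ to each phase $2$ state and mass $1/4$ to $x_0$, and let $R^\beta=\pi$. This target is $2$-sampleable: output a grandchild of $x_0$, but if it lies in $B_0$, replace it by $x_0$ with probability $1/2$.

Apply Lemma~\ref{lem:flat} with $G=\emptyset$. In the ideal run, the output lies in $B_0$ and in $B_1\cup B_2$ with the same probability $v$. The target masses of these sets are $1/4$ and $1/2$. For some relabeling, the error is therefore at least
\[
\max\big(v-\tfrac14,\ \tfrac12-v\big)-\frac{n^2}{M}\geq\frac18-\frac{n^2}{M}.
\]
This exceeds $1/10$ once $M>40n^2$.
\end{proof}

\subsection{Random Scores}
\begin{proof}[Proof of Proposition~\ref{prop:random}]
Given the traces, a step generates and passes $y$ with probability $\max_{x\in A}p(y|z_x,x)/|A|$. The traces are fresh at each step, so $y$ passes at rate
\[
\tilde m_A(y)\coloneqq\E\max_{x\in A}p(y|z_x,x)\geq\max_{x\in A}\E\,p(y|z_x,x)=m_A(y).
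\]
Also $\tilde m_A(y)\leq1$ and $\sum_y\tilde m_A(y)\leq\tilde g(|A|)\leq|A|$. In the proof of Theorem~\ref{thm:universal}, let the archive collect the points under $\tilde m_A$, and leave the strategy unchanged. The archive's region still contains the strategy's region, so the proof goes through with $\tilde g$ in place of $g$. The two discovery upper bounds use only that theorem, the Markov property and the bound on the insertion rate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prefix}]
Let $n=\lceil LVT^2\rceil$. For a parent $x$, let $z$ be a table containing $n$ independent next-token samples for every prefix. Let $\hat p=p(\cdot|z,x)$ be the autoregressive model given by the empirical frequencies. Entries at different prefixes are independent, so $\E\hat p(y)=p(y|x)$.

At each prefix, the expected KL divergence of the empirical frequencies from the true ones is at most their expected $\chi^2$ divergence, which is at most $V/n$. The probability that $\hat p$ reaches a prefix is independent of the entries at that prefix. The chain rule thus gives $\E\,\mathrm{KL}(\hat p\|p(\cdot|x))\leq LV/n$. By Pinsker's and Jensen's inequalities,
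\[
\E\sum_y(\hat p(y)-p(y|x))_+\leq\sqrt{LV/(2n)}\leq1/T.
\]
Since $\max_{x\in A}p(y|z_x,x)\leq m_A(y)+\sum_{x\in A}(p(y|z_x,x)-p(y|x))_+$, it follows that $\tilde g(k)\leq C+k/T$.

For the profile $\min(u,C+u/T)$ we have $a(4T)\leq e^4(1+CT)$. By Proposition~\ref{prop:random} and Theorem~\ref{thm:discovery}(i), with probability at least $1/2$ the discovery occurs within $O(CT^2)$ steps, with an archive of size $O(CT)$. A step needs only the table entries along the prefixes of its one child. These can be drawn on demand, at a cost of at most $|A|Ln$ tokens. Multiplying the bounds proves the claim.
\end{proof}

\subsection{The Entries of Table~\ref{tab:rates}}
For the first row, suppose $p(y|x)=\sum_{i=1}^Cw_i(x)\nu_i(y)$, with distributions $\nu_i$ and weights $w_i(x)\in[0,1]$. Then $p(y|x)\leq\sum_i\nu_i(y)$, so $g\leq C$. For $\Gamma(u)=\min(u,C)$ we have $a(t)=C(1+t-\ln C)$ when $t\geq\ln C$, and $b(s)=Cs$.

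For the second row, the Cauchy-Schwarz inequality gives
\[
\sum_ym_A(y)\leq\Big(\sum_y\frac{m_A(y)^2}{\nu(y)}\Big)^{1/2}\leq\Big(\sum_{x\in A}\sum_y\frac{p(y|x)^2}{\nu(y)}\Big)^{1/2}\leq\sqrt{D|A|}.
\]
For $\Gamma(u)=\min(u,\sqrt{Du})$ we have $a(t)=D(1+(t-\ln D)/2)^2$ when $t\geq\ln D$, and $b(s)=Ds^2$.

For the third row, the mutual information between a uniform parent in $A$ and its child is at most $J-1$. For $|A|\geq2$, Fano's inequality bounds the probability of identifying the parent by $(J-1+\ln2)/\ln|A|$. Hence $\sum_ym_A(y)\leq J|A|/\ln|A|$. Take $\Gamma(u)=u$ for $u\leq e^J$ and $\Gamma(u)=Ju/\ln u$ otherwise, which is concave because $J\geq2$. Then $\ln a(t)=\sqrt{2Jt-J^2}$ when $t\geq J$, and $b(s)=e^{Js}$.

For the last row, $a(t)=e^t$ and $b(s)=\infty$. Substituting these functions into Theorems~\ref{thm:discovery} and~\ref{thm:matching} gives the table.

\end{document}
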